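# Sharp Oracle Inequalities for Regularizing Priors under Finite-Variance Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the inverse problem $\hat Y=Kx+U$ in Hilbert spaces when $\hat Y$ is the average of $n$ independent measurements whose errors are specified only by their mean and covariance. The estimators are the posterior means of the Gaussian priors of Florens and Simoni, indexed by a scale parameter $\alpha$. We assume a link condition of degree $a>0$ with a Hilbert scale whose generator has $j$th eigenvalue of order $j$. The operators need not commute.

For $n>2a+2$ we construct a data-driven $\alpha$ whose risk is within a constant factor of the oracle risk, uniformly in $x$ and in the law of the errors. For every $x$ other than the prior mean, the factor is at most $1+o(1)$ as the noise level tends to zero. The threshold is exact: if $n\le 2a+2$, or if only $\hat Y$ is used, no estimator stays within a constant factor uniformly in $x$ and in the law. With a larger fixed number of measurements we obtain a smaller remainder, and posterior contraction at the oracle rate.

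## 1. Introduction

Suppose that an element $x$ is to be recovered from $n$ independent measurements

$$Y_i=Kx+U_i,\qquad i=1,\dots,n,\tag{1.1}$$

where $K:\mathcal X\to\mathcal Y$ is a known bounded operator between infinite dimensional separable real Hilbert spaces. Their average is $\hat Y=Kx+U$. We write $\delta\Sigma$ for the nominal covariance of $U$, where $\delta$ is the noise level.

Florens and Simoni [6] (see also the revised version [7]) regularize this problem with a Gaussian prior whose scale depends on a parameter $\alpha\in\Lambda$. Let $\hat x_\alpha$ be the posterior mean and $x_*$ the true value. Their Theorem 2.2 bounds the risk for deterministic $\alpha$, and needs only two moments of $U$. Their Theorem 3.2 states, for operators with geometric spectra, that the marginal likelihood choice $\hat\alpha$ satisfies

$$\mathbf E\|\hat x_{\hat\alpha}-x_*\|^2\le (1+\mathcal O(1))\inf_{\alpha\in\Lambda}\mathbf E\|\hat x_\alpha-x_*\|^2.\tag{1.2}$$

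The argument for (1.2) uses Gaussian errors, a common eigenbasis, and two-sided power bounds on the Fourier coefficients of a smooth $x_*$.

Under Gaussian noise, adaptation has been studied extensively. In the direct problem, marginal likelihood scaling is rate optimal only up to a smoothness determined by the prior [23]; a risk-based empirical Bayes rule is proposed in [24]. For diagonal inverse problems, estimating the regularity of the prior gives minimax rates up to slowly varying factors [14]. Without diagonality, [12] obtains nearly optimal rates for self-similar signals, and [8] obtains adaptation by mixing over the scale, for smoothness $\beta\le s$ in the notation below. Oracle inequalities with leading constant one are known for ordered smoothers [15] and for the Gaussian sequence form of an inverse problem [3, 4].

For other error laws, [1] proves model selection inequalities in regression with independent errors having more than two moments. Median-of-means selection [17] gives oracle inequalities at a prescribed confidence level. The work closest to our setting is that of Harrach, Jahn and Potthast [9], continued in [10, 11]. In [9], model (1.1) is considered under finite variance. The discrepancy principle is shown to converge in probability, with rates, and an example shows that it can diverge in mean square.

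This paper determines when (1.2) can hold under second-moment information alone. The coordinates of each $U_i$ may be arbitrarily dependent. We keep the link condition of [6] and the geometric spectrum of the Hilbert scale. If $a$ is the degree of ill-posedness, our results are as follows.

* If $n>2a+2$, a suitable $\hat\alpha$ satisfies (1.2) for every $x_*\in\mathcal X$, uniformly in the error law and without commutativity. Unless $x_*$ is the prior mean, $\mathcal O(1)$ can be replaced by $o(1)$.
* If $n\le2a+2$, no estimator satisfies (1.2) uniformly in $x_*$ and in the error law. For every $n$, the same holds for estimators that depend only on $\hat Y$.

The second statement applies in particular to marginal likelihood, so a different rule is needed. We use cross-validation over a data-dependent range. To our knowledge, both the uniform finite-variance inequality with leading constant one and the threshold $2a+2$ are new.

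The next two subsections describe the errors and the prior. Section 2 states the results, Section 3 defines the selection rules, and Section 4 contains the proofs.

We write $M\lesssim M'$ for $M\le CM'$, and $M\asymp M'$ when the reverse bound also holds. Constants depend only on $a,s,\kappa,\bar\alpha$ and the constants in Assumptions A.2 and D, and on $\beta,\Gamma$ where these appear. In particular they do not depend on $n$, $\delta$, $x_*$ or the error law. Range and domain are denoted by $\mathcal R$ and $\mathcal D$, the $\ell^2$ norm by $|\cdot|$, and the Hilbert–Schmidt norm by $\|\cdot\|_{HS}$.

### 1.1. Sampling distribution and examples

Let $\Sigma$ be a known injective, positive, self-adjoint, trace-class operator on $\mathcal Y$. Let $\delta>0$ be known and fix $\kappa\in(0,1]$.

**Assumption N.** *The $U_i$ are independent, centered, square integrable random elements of $\mathcal Y$, with*
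$$\kappa\, n\delta\Sigma\le \mathrm{Cov}(U_i)\le\kappa^{-1}n\delta\Sigma .$$

When $\kappa=1$, the covariance of $U$ is $\delta\Sigma$, as in [6]. A smaller $\kappa$ allows the covariance to be misspecified.

**Example 1.** *Mean of curves.* If the $Y_i$ are i.i.d. with mean $Kx$ and covariance $\Sigma$, then $\delta=1/n$. If a fixed number of curves is observed, each with covariance $\sigma^2\Sigma$, then $\delta=\sigma^2/n$.

**Example 2.** *Weighted differentiation.* On $L^2(0,1)$ let $\mathcal Jx(u)=\int_0^ux$, and let $w$ be a measurable function bounded away from zero and infinity. Suppose that $Y_i=\mathcal J(w\mathcal Jx)+\sigma M_i$, where the $M_i$ are independent centered processes with Brownian covariance, for instance normalized compensated Poisson processes. Then $\Sigma=\mathcal J\mathcal J^*$ and $\|\Sigma^{-1/2}Kx\|=\|w\mathcal Jx\|$. The assumptions below hold with $L=(\mathcal J^*\mathcal J)^{-1/2}$ and $a=1$. For an oracle inequality valid over all such error processes, five measurements suffice and four do not.

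### 1.2. Prior measure and main assumptions

We follow the labels of [6].

**Assumption A.1.** $\mathcal R(K)\subset\mathcal D(\Sigma^{-1/2})$. *We put $\tilde B=\Sigma^{-1/2}K$.*

**Assumption A.2.** *For some $a>0$ and some self-adjoint, strictly positive operator $L$ in $\mathcal X$, we have $\|\tilde Bx\|\asymp\|L^{-a}x\|$ on $\mathcal X$.*

**Assumption D.** *$L$ has an orthonormal basis of eigenvectors, with eigenvalues $\lambda_j^L\asymp j$.*

Fix $s>1/2$ and $\Lambda=(0,\bar\alpha]$. The prior is $\mathcal N(x_0,(\delta/\alpha)L^{-2s})$ with $\alpha\in\Lambda$. Subtracting $Kx_0$ from the data, **we take $x_0=0$ throughout**. We put $\mathcal X_\beta(\Gamma)=\{x:\|L^\beta x\|^2\le\Gamma\}$.

Let $B=\tilde BL^{-s}$, with singular system $B\psi_j=\lambda_j\varphi_j$, and set
$$e_j=\lambda_j^{-1}L^{-s}\psi_j,\qquad\text{so that}\quad \tilde Be_j=\varphi_j .$$
For $h=\Sigma^{1/2}y$ define $Z_i(h)=\langle Y_i,y\rangle$. Then

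$$Z_i(h)=\langle\tilde Bx_*,h\rangle+\xi_i(h),\qquad \kappa n\delta\|h\|^2\le\mathbf E\,\xi_i(h)^2\le\kappa^{-1}n\delta\|h\|^2,\tag{1.3}$$

where $\xi_i$ is linear and centered. For general $h\in\mathcal Y$, fix $h_k\in\mathcal R(\Sigma^{1/2})$ with $\sum_k\|h_k-h\|<\infty$, and let $Z_i(h)$ be the almost sure limit of $Z_i(h_k)$. This statistic does not depend on the error law, and (1.3) still holds.

The posterior $\mu_\alpha$ computed from the Gaussian likelihood $\mathcal N(Kx,\delta\Sigma)$ is Gaussian. Its covariance is $\delta L^{-s}(\alpha I+B^*B)^{-1}L^{-s}$ and its mean is

$$\hat x_\alpha=\frac1n\sum_{i=1}^n\sum_{j\ge1}\frac{\lambda_j^2}{\alpha+\lambda_j^2}\,Z_i(\varphi_j)\,e_j.\tag{1.4}$$

This is the estimator of [6, Theorem 2.1], written in a form that does not need Assumption C.1 of that paper. We use the same $\mu_\alpha$ and $\hat x_\alpha$ whatever the true error law.

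## 2. Main results

The oracle risk, computed under the true error law, is
$$R_*=R_*(x_*)=\inf_{\alpha\in\Lambda}\mathbf E\|\hat x_\alpha-x_*\|^2 .$$

**Theorem 2.1.** *Let Assumptions A.1, A.2, D and N hold, and let $n>2a+2$. Choose $\hat\alpha$ by the rule of subsection 3.2, which does not use $\kappa$. There are constants $C$ and $c=c(a)>0$ such that, for all $\delta>0$ and all $x_*\in\mathcal X$,*

$$\mathbf E\|\hat x_{\hat\alpha}-x_*\|^2\le R_*\Big[1+C\Big(\frac{\delta}{R_*}\Big)^{c}\Big].\tag{2.1}$$

*The bracket is bounded by a constant. For every fixed $x_*\neq0$ it tends to $1$ as $\delta\downarrow0$, uniformly in $n$ and in the error law.*

For the converse, let $\mathcal P$ be the class of laws under which the $U_i$ are i.i.d. and centered, with covariance exactly $n\delta\Sigma$. On this class $R_*$ does not depend on the law. For an estimator $\tilde x$, possibly randomized, put
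$$\varrho(\tilde x)=\sup_{x_*\in\mathcal X_\beta(\Gamma)}\ \sup_{P\in\mathcal P}\ \frac{\mathbf E\|\tilde x-x_*\|^2}{R_*(x_*)} .$$

**Theorem 2.2.** *Let Assumptions A.1, A.2 and D hold, and let $0\le\beta\le2s+a$ and $\Gamma>0$. There are constants $c,\delta_0>0$ such that, for $\delta\le\delta_0$:*

*(i) if $n<2a+2$, every estimator has $\varrho(\tilde x)\ge\delta^{-c}$;*

*(ii) if $n=2a+2$, every estimator has $\varrho(\tilde x)\ge(\log(1/\delta))^{c}$;*

*(iii) for every $n$, every estimator that depends on the data only through $\hat Y$ has $\varrho(\tilde x)\ge\delta^{-c}$.*

Thus, whenever some estimator attains a uniformly bounded ratio, a posterior mean with data-driven scale attains leading constant one.

**Remark 2.1.** Theorem 2.2 concerns uniformity in the error law, and the unfavorable laws depend on $\delta$. Part (iii) includes the case $\delta=1/n\to0$. In Theorem 2.1 the individual measurements serve only to select $\alpha$; the estimator is the ordinary posterior mean given $\hat Y$.

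### 2.1. Remainder term and posterior contraction

**Theorem 2.3.** *Let Assumptions A.1, A.2, D and N hold with $\kappa$ known, and let $n\ge4\lfloor4a\rfloor+6$. Choose $\hat\alpha$ by the rule of subsection 3.3. Then, for all $\delta>0$ and all $x_*\in\mathcal X$,*

$$\mathbf E\|\hat x_{\hat\alpha}-x_*\|^2\le R_*\Big[1+C\Big(\frac{\delta}{R_*}\Big)^{\frac1{4a+2}}\Big],\tag{2.2}$$

$$\mathbf E\int\|x-x_*\|^2\,\mu_{\hat\alpha}(dx)\le CR_*.\tag{2.3}$$

Formally setting $a=0$ in (2.2) gives the remainder $\sqrt{\delta R_*}$ familiar from ordered smoothers [15]. We do not claim that the exponents in (2.1) and (2.2) are optimal.

**Corollary 1.** *Let $0<\beta\le2s+a$, $x_*\in\mathcal X_\beta(\Gamma)$ and $\delta\le1$. Under the conditions of Theorem 2.1 or of Theorem 2.3,*
$$\mathbf E\|\hat x_{\hat\alpha}-x_*\|^2\lesssim\delta^{\frac{2\beta}{2\beta+2a+1}}.$$
*Under those of Theorem 2.3 we also have, for every $M>0$,*
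$$\mathbf E\,\mu_{\hat\alpha}\big\{x:\|x-x_*\|>M\delta^{\frac{\beta}{2\beta+2a+1}}\big\}\lesssim M^{-2}.$$

This is the minimax rate for Gaussian noise (see [8, 18]). It is attained without knowledge of $\beta$ and without a logarithmic factor.

### 2.2. A single Gaussian observation

The sampling model of [6] is covered through the standard device of splitting a Gaussian observation (see [19]).

**Corollary 2.** *Let Assumptions A.1, A.2 and D hold, and suppose that only $\hat Y\sim\mathcal N(Kx_*,\delta\Sigma)$ is observed. There is a randomized choice $\hat\alpha$ for which (2.2), (2.3) and both conclusions of Corollary 1 hold.*

## 3. An adaptive selection of $\alpha$ through restricted cross-validation

Put $p=2a+1$ and $q=2(a+s)$, so that $q>p$. We parametrize $\Lambda$ by a resolution $t\ge1$, through $\alpha=\bar\alpha t^{-q}$, and set
$$f_j(t)=\frac{\lambda_j^2}{\alpha+\lambda_j^2},\qquad v(t)=\delta t^{p},\qquad V(t)=\delta\sum_jf_j(t)^2\|e_j\|^2 .$$
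Write $\hat x(t)$ for $\hat x_\alpha$. For a set $\mathcal I$ of indices, $\hat x^{\mathcal I}(t)$ denotes (1.4) with the average taken over $i\in\mathcal I$.

Each rule splits the sample into $m$ groups $\mathcal I_1,\dots,\mathcal I_m$ whose sizes differ by at most one. Each group then has at least $n/(2m)$ elements. A superscript $g$ stands for $\mathcal I_g$, and the absence of a superscript means the whole sample.

### 3.1. The criterion

Let $\gamma_j=\sum_l\langle e_l,e_j\rangle\varphi_l$. By Lemma 1 below, $\|\gamma_j\|\lesssim j^{2a}$ and $\mathbf EZ_i(\gamma_j)=\langle x_*,e_j\rangle$. Let "ave" denote the average over ordered pairs $i\ne i'$ in $\mathcal I$, and define
$$\Psi^{\mathcal I}(t)=\operatorname{ave}\sum_jf_j(t)Z_i(\gamma_j)Z_{i'}(\varphi_j),\qquad CV(t)=\|\hat x(t)\|^2-2\Psi(t).$$
This adapts least squares cross-validation [2, 21] to our problem. As in Stone's analysis [22], we compare it with the realized loss. The difference contains no product of an error with itself, so second moments suffice to control it.

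Given a data-dependent bound $\tau\ge1$, let $\hat t$ be the smallest minimizer of $CV$ on $[1,\tau]$, and put $\hat\alpha=\bar\alpha\hat t^{-q}$. The two rules differ only in the choice of $\tau$.

### 3.2. A rule with the least number of measurements

Let $m$ be the smallest integer greater than $2a+2$. Since $m-1>p$, we can fix $\eta=\eta(a)\in(0,1/8]$ such that

$$(1-2\eta)(m-1)>p+\eta.\tag{3.1}$$

For $k\ge0$ put $t_k=2^k$, $T_k=t_k^{1+\eta/p}$, $\varepsilon_k=t_k^{-\eta}$ and $v_k=v(t_k)$. For $k\ge1$ put
$$d_k^g=\hat x^g(t_k)-\hat x^g(t_{k-1}),\qquad u_k=\frac{d^1_k}{\|d^1_k\|},\qquad S_k=\|\hat x(T_k)-\hat x^1(T_k)\|,$$
with $u_k=0$ if $d_k^1=0$. Call level $k$ *active* if

$$\langle d_k^g,u_k\rangle\ge\varepsilon_k(\sqrt{v_k}+S_k)\qquad\text{for all }g=2,\dots,m.\tag{3.2}$$

We shall see that almost surely only finitely many levels are active. Let $\hat k$ be the largest one, with $\hat k=0$ if there is none, and set $\tau=T_{\hat k}$.

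Looking for the last significant increment is the idea of Lepski [16]. Projecting one subsample on a direction computed from another is a known testing device (see [13]). Here, at a level with negligible signal, each of $m-1$ independent groups confirms the direction with probability at most about $1/t_k$. A mistake costs about $\delta t_k^{2a+1}$, which explains the threshold. The term $S_k$ controls the size of the noise when a mistake occurs.

### 3.3. A median rule

Let $r=\lfloor4a\rfloor+1$ and $m=2r+1$, and suppose that $n\ge2m$. In group $g$, the statistic
$$\hat b^g(t)=\operatorname{ave}\,\langle\hat x^{\{i\}}(t),\hat x^{\{i'\}}(t)\rangle-2\Psi^g(t)$$
estimates the squared bias up to an additive constant. Let $\tilde t_g$ be the smallest minimizer of $\hat b^g(t)+\kappa V(t)/2$ over $t\ge1$; we shall see that it exists almost surely. Following the median principle of [17, 20], let $\tilde t$ be the median of $\tilde t_1,\dots,\tilde t_m$. Since $V$ is continuous, strictly increasing and unbounded, we can define $\tau$ by
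$$V(\tau)=4\kappa^{-2}V(\tilde t).$$

## 4. Proofs

We use one external result, Corollary 8.22 of [5], which is restated as Corollary 3 in [6]. Under Assumption A.2 and for $|z|\le1$, the operators $(B^*B)^{z/2}$ and $L^{-z(a+s)}$ have the same domain, and on it

$$\|(B^*B)^{z/2}u\|\asymp\|L^{-z(a+s)}u\|.\tag{4.1}$$

We first state three lemmas, which are proved in subsection 4.5. Let $D=\mathrm{diag}(j^a)$, and let $G=(\langle e_j,e_l\rangle)_{j,l}$ be the Gram matrix.

**Lemma 1.** *We have $\lambda_j\asymp j^{-(a+s)}$. Every $x\in\mathcal X$ equals $\sum_j\langle\tilde Bx,\varphi_j\rangle e_j$. For sequences $c$ that make the right-hand sides finite,*
$$\Big\|\sum_jc_je_j\Big\|\asymp|Dc|,\qquad|D^{-1}Gc|\lesssim|Dc|,\qquad|Gc|\lesssim|D^2c|.$$
*For $0\le\beta\le2s+a$ we have $\|L^\beta e_j\|\lesssim j^{a+\beta}$ and $\sum_jj^{2(a+\beta)}\langle\tilde Bx,\varphi_j\rangle^2\lesssim\|L^\beta x\|^2$.*

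Put $F_t=\mathrm{diag}(f_j(t))$ and $H_t=I-F_t$. Then $f_j(t)\asymp\min\{1,(t/j)^q\}$ and $t\,\partial_tF_t=qF_tH_t$. Since $q>p$, summation gives

$$\|DF_t\|\lesssim t^a,\qquad\|DF_t\|_{HS}^2\asymp tr(D^2F_t)\asymp t^p,\qquad\|D^2F_t\|_{HS}\lesssim t^{p-1/2}.\tag{4.2}$$

In particular $V\asymp v$. Also $\sum_jj^{2a}f_j(t)<\infty$. Hence the series defining $\hat x^{\mathcal I}$ and $\Psi^{\mathcal I}$, and their termwise derivatives, almost surely converge absolutely and locally uniformly in $t$.

We write $\theta_j=\langle\tilde Bx_*,\varphi_j\rangle$ and
$$x(t)=\mathbf E\hat x(t),\quad\nu^{\mathcal I}(t)=\hat x^{\mathcal I}(t)-x(t),\quad b(t)=\|x(t)-x_*\|^2,\quad\ell(t)=\|\hat x(t)-x_*\|^2 .$$
The variable $\langle\nu^{\mathcal I}(t),u\rangle$ is the average over $\mathcal I$ of $\xi_i(\sum_jf_j(t)\langle e_j,u\rangle\varphi_j)$. Therefore (1.3), Lemma 1 and (4.2) give, when $\mathcal I$ is a group or the whole sample,

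$$\kappa V(t)\le\mathbf E\|\nu(t)\|^2\le\kappa^{-1}V(t),\qquad\mathbf E\|\nu^{\mathcal I}(t)\|^2\lesssim v(t),\qquad\mathbf E\langle\nu^{\mathcal I}(t),u\rangle^2\lesssim\frac{v(t)}t\|u\|^2.\tag{4.3}$$

Each $f_j$ is increasing. By the norm equivalence in Lemma 1 we thus have, for $t\le t'\le t''$,

$$b(t')\lesssim b(t),\qquad\|\nu(t)\|\lesssim\|\nu(t')\|,\qquad\|x(t')-x(t)\|\lesssim\|x(t'')-x(t)\|.\tag{4.4}$$

The risk $\mathbf E\ell(t)$ is continuous and tends to infinity, so it has a minimizer $t_*$. Define $N$ by $R_*=\delta N^p$. Since $R_*\ge\kappa V(t_*)$,

$$1\le t_*\lesssim N.\tag{4.5}$$

For $c\in\ell^2$ write $\xi_i^\top c=\xi_i(\sum_jc_j\varphi_j)$, and let $\bar\xi$ be the average of the $\xi_i$ over $\mathcal I$. Omitting the superscript $\mathcal I$, set
$$A_1(t)=\bar\xi^\top F_tGH_t\theta=\langle\nu^{\mathcal I}(t),x_*-x(t)\rangle,\qquad A_2(t)=\bar\xi^\top GF_t\theta,$$
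$$Q_1(t)=\operatorname{ave}\ \xi_i^\top GF_t\xi_{i'},\qquad Q_2(t)=\operatorname{ave}\ \xi_i^\top F_tGF_t\xi_{i'} .$$
Expanding the products gives $\Psi^{\mathcal I}=\langle x_*,\hat x^{\mathcal I}\rangle+A_2+Q_1$. For the whole sample it follows that

$$\ell=b-2A_1+\|\nu\|^2,\qquad CV=\ell-\|x_*\|^2-2A_2-2Q_1,\tag{4.6}$$

and for the groups of the median rule that

$$\hat b^g=b-\|x_*\|^2-2A_1^g-2A_2^g+Q_2^g-2Q_1^g.\tag{4.7}$$

**Lemma 2.** *Let $\mathcal I$ have at least $\max\{2,n/(2m)\}$ elements. For every $T\ge1$ there is a random variable $W=W^{\mathcal I}(T)\ge0$ with $\mathbf EW^2\lesssim1$ such that, for all $t,t'\in[1,T]$,*
$$|A_1(t)|\le WT^{-1/2}\sqrt{v(T)b(t)},\qquad|Q_1(t)|+|Q_2(t)|\le WT^{-1/2}v(T),$$
$$|A_2(t)-A_2(t')|\le WT^{-1/2}\sqrt{v(T)(b(t)+b(t'))}.$$

**Lemma 3.** *Let $T\ge1$ be deterministic, and let $t^\circ$ be any random point of $[1,\tau\wedge T]$. Then*
$$\mathbf E\big[(\ell(\hat t)-\ell(t^\circ))_+\mathbf 1\{\hat t\le T\}\big]\lesssim T^{-1/2}\big(v(T)+\mathbf E\ell(t^\circ)\big).$$

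### 4.1. Proof of Theorem 2.1

Write $d_k^g=\bar d_k+\zeta_k^g$, where $\bar d_k=x(t_k)-x(t_{k-1})$. Note that $v(T_k)=v_k/\varepsilon_k$ and $S_k=\|\nu(T_k)-\nu^1(T_k)\|$. By (4.3), for deterministic $u$ with $\|u\|\le1$,

$$\mathbf E\|\zeta_k^g\|^2\lesssim v_k,\qquad\mathbf E\langle\zeta_k^g,u\rangle^2\lesssim v_k/t_k,\qquad\mathbf ES_k^2\lesssim v_k/\varepsilon_k.\tag{4.8}$$

*Step 1: levels that are wrongly active.* If $t_{k-1}\ge t_*$, then $\|\bar d_k\|^2\lesssim b(t_*)\le R_*$ by (4.4). Moreover $\varepsilon_k^2v_k=\delta t_k^{p-2\eta}$. By (4.5) we can therefore choose $k_1\ge1$, with $t_{k_1}\asymp N^{p/(p-2\eta)}$, such that
$$t_{k-1}\ge t_*\quad\text{and}\quad\|\bar d_k\|\le\tfrac12\varepsilon_k\sqrt{v_k}\qquad\text{for all }k\ge k_1 .$$
If such a level $k$ is active, then $\langle\zeta_k^g,u_k\rangle\ge\varepsilon_k(\sqrt{v_k}/2+S_k)$ for every $g\ge2$. In particular, all the events
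$$\mathcal E_g=\{\langle\zeta_k^g,u_k\rangle\ge\varepsilon_k\sqrt{v_k}/2\},\qquad g=2,\dots,m,$$
occur, and
$$\|\nu(T_k)\|\le\|\nu^1(T_k)\|+\varepsilon_k^{-1}\langle\zeta_k^2,u_k\rangle .$$

Condition on the first group. Then $u_k$ and $\nu^1(T_k)$ are fixed, and the other groups remain independent. Put $\pi_k=t_k^{2\eta-1}$. By (4.8) and Chebyshev's inequality, each $\mathcal E_g$ has conditional probability $\lesssim\pi_k$. The conditional mean of $\varepsilon_k^{-2}\langle\zeta_k^2,u_k\rangle^2$ is $\lesssim v_k\pi_k$, and for this term we use only the $m-2$ events with $g\ge3$. Since $R_*\lesssim v_k$, we obtain
$$\mathbf E\big[(R_*+\|\nu(T_k)\|^2)\mathbf 1\{k\text{ active}\}\big]\lesssim\frac{v_k}{\varepsilon_k}\pi_k^{m-1}=\delta\,t_k^{\,p+\eta-(1-2\eta)(m-1)}.$$
By (3.1), the sum of these bounds over $k\ge k_1$ is $\lesssim\delta$. The Borel–Cantelli lemma shows in particular that $\hat k$ is well defined.

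Put $T=T_{k_1}$. If $\hat t>T$, then $\hat k>k_1$ and $t_*\le\hat t\le T_{\hat k}$. In that case $\ell(\hat t)\lesssim R_*+\|\nu(T_{\hat k})\|^2$ by (4.4). Hence

$$\mathbf E[\ell(\hat t)\mathbf 1\{\hat t>T\}]\lesssim\delta.\tag{4.9}$$

*Step 2: levels that are missed.* We claim that, for every $k\ge1$,

$$\|\bar d_k\|^2\,\mathbf P(k\text{ inactive})\lesssim\varepsilon_k^{1/2}v_k.\tag{4.10}$$

Assume that $\sigma=\|\bar d_k\|>0$, and put
$$\Theta=\varepsilon_k(\sqrt{v_k}+S_k)+\sum_{g\ge2}|\langle\zeta_k^g,u_k\rangle|,\qquad\omega=|\langle\zeta_k^1,\bar d_k/\sigma\rangle| .$$
By (4.8) and the independence of the groups, $\mathbf E\Theta^2+\mathbf E\omega^2\lesssim\varepsilon_kv_k$. If $k$ is inactive, then $\langle\bar d_k,u_k\rangle\le\Theta$, and so
$$\sigma^2=\|d_k^1\|\langle\bar d_k,u_k\rangle-\langle\bar d_k,\zeta_k^1\rangle\le\Theta(\sigma+\|\zeta_k^1\|)+\sigma\omega .$$
It follows that $\sigma^2\le(\Theta+\omega)^2+2\Theta\|\zeta_k^1\|$. Taking expectations and using the Cauchy–Schwarz inequality gives (4.10).

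*Step 3: a good point below $\tau$.* Let $\Omega=\{\tau<t_*\}$. Put $t^\circ=t_{\hat k}$ on $\Omega$ and $t^\circ=t_*$ elsewhere, so that $t^\circ\le\tau\wedge t_*$.

Let $k_0$ be the least $k$ with $t_k\ge t_*$. On $\Omega$, all the levels in $(\hat k,k_0]$ are inactive. By (4.4),
$$\|x(t^\circ)-x(t_*)\|\lesssim\sum_{k=1}^{k_0}\|\bar d_k\|\,\mathbf 1\{k\text{ inactive}\}.$$
By (4.10) and Minkowski's inequality, the second moment of this sum is $\lesssim\delta t_*^{p-\eta/2}$.

On $\Omega$ we also have $t^\circ\le t_*^{p/(p+\eta)}$. Thus (4.3) and (4.4) give
$$\mathbf E[\|\nu(t^\circ)\|^2\mathbf 1_\Omega]\lesssim\delta t_*^{p^2/(p+\eta)}\le\delta t_*^{p-\eta/2}.$$
Now decompose
$$\hat x(t^\circ)-x_*=\big[x(t_*)-x_*+\nu(t_*)\mathbf 1_{\Omega^c}\big]+\big[x(t^\circ)-x(t_*)+\nu(t^\circ)\big]\mathbf 1_\Omega .$$
By (4.3) and (4.5), the second moment of the first term is at most
$$R_*+2\mathbf E|A_1(t_*)|\le R_*(1+CN^{-1/2}).$$
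That of the second term is $\lesssim R_*N^{-\eta/2}$. Consequently

$$\mathbf E\ell(t^\circ)\le R_*(1+CN^{-\eta/4}).\tag{4.11}$$

*Step 4: conclusion.* We have $T\ge t_*$ and $T\asymp N^{(p+\eta)/(p-2\eta)}$. As $\eta\le1/8$,
$$T^{-1/2}\lesssim N^{-1/2},\qquad T^{-1/2}v(T)\lesssim\delta N^{p-1/2+3\eta}\lesssim R_*N^{-\eta/4}.$$
Combining Lemma 3, (4.9), (4.11) and $\delta=R_*N^{-p}$, we get $\mathbf E\ell(\hat t)\le R_*(1+CN^{-\eta/4})$. This is (2.1) with $c=\eta/(4p)$.

The bracket in (2.1) is bounded by (4.5). If $x_*\neq0$, then $b$ is positive and continuous, and it does not depend on $\delta$, $n$ or the error law. For every $T'\ge1$,
$$R_*\ge\min\Big\{\min_{[1,T']}b,\ \kappa V(T')\Big\}.$$
Since $V(T')\asymp\delta T'^p$ and $T'$ is arbitrary, $R_*/\delta\to\infty$ uniformly in $n$ and in the law. $\square$

### 4.2. Proof of Theorem 2.2

Suppose that $\varrho=\varrho(\tilde x)<\infty$. In this proof $R_*$ always denotes the oracle risk under $\mathcal P$. Call a centered i.i.d. error law *dominated* if its covariance is at most $n\delta\Sigma$. We first show that

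$$\mathbf E\|\tilde x-x_*\|^2\le\varrho R_*(x_*)\quad\text{for all }x_*\in\mathcal X_\beta(\Gamma)\text{ and all dominated laws}.\tag{4.12}$$

Independently for each $i$, and with probability $\pi$, add to $U_i$ an independent centered Gaussian element with covariance $\pi^{-1}(n\delta\Sigma-\mathrm{Cov}(U_i))$. The resulting law belongs to $\mathcal P$. The sample is unchanged on an independent event of probability $(1-\pi)^n$. Letting $\pi\downarrow0$ proves (4.12).

*Alternatives.* For $M\ge1$ let $y_j=(M\delta j)^{1/2}$ and $x^{(j)}=y_je_j$. By Lemma 1 there is a constant $c_0>0$ such that $x^{(j)}\in\mathcal X_\beta(\Gamma)$ for all
$$j\le J:=\lfloor c_0(M\delta)^{-1/(2\beta+p)}\rfloor .$$
At $x^{(j)}$ we have $b(t)\lesssim(j/t)^{2q}M\delta j^p$. Taking $t=jM^{1/(2q)}$ and using $p<q$ gives
$$R_*(x^{(j)})\lesssim\delta j^pM^{1/2}.$$
Let $\tilde\theta_j=\langle\tilde B\tilde x,\varphi_j\rangle$. By Lemma 1 and (4.12), under $x^{(j)}$ and any dominated law,
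$$\mathbf E(\tilde\theta_j-y_j)^2\lesssim j^{-2a}\varrho R_*(x^{(j)})\lesssim\varrho M^{-1/2}y_j^2 .$$
Choose $M=C_0(1+\varrho)^2$, with $C_0\ge1$ so large that the left-hand side is at most $y_j^2/4$. Then

$$\mathbf E\tilde\theta_j^2\ge y_j^2/4\qquad\text{under }x^{(j)}\text{ and any dominated law},\quad j\le J.\tag{4.13}$$

*Errors that imitate the alternatives.* For (i) and (ii), take $x_*=0$ and
$$U_i=\sum_{j\le J}\chi_{ij}Kx^{(j)} .$$
Here the $\chi_{ij}$ are independent, equal to $1$ and to $-1$ with probability $1/(2Mj)$ each, and equal to $0$ otherwise. Since $Ke_j=\Sigma^{1/2}\varphi_j$, the covariance of $U_i$ is at most $\delta\Sigma$, so this law is dominated.

The event $\{\chi_{1j}=\dots=\chi_{nj}=1\}$ has probability $(2Mj)^{-n}$. Conditionally on it, the data follow (1.1) with signal $x^{(j)}$ and with the dominated error law obtained by deleting the $j$th term. By (4.13),

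$$\mathbf E\tilde\theta_j^2\gtrsim(Mj)^{-n'}y_j^2,\qquad j\le J,\tag{4.14}$$

with $n'=n$.

For (iii), let $\chi_{ij}$ instead equal $n$ and $-n$ with probability $1/(2nMj)$ each. The covariance is now at most $n\delta\Sigma$. Consider the event that one of $\chi_{1j},\dots,\chi_{nj}$ equals $n$ and the others vanish. Its probability is at least $1/(2eMj)$. Conditionally on it, $\hat Y$ has the law of the average under the signal $x^{(j)}$, with the $j$th error term deleted. If $\tilde x$ depends only on $\hat Y$, then (4.14) holds with $n'=1$.

*Conclusion.* In all three cases $R_*(0)=V(1)\asymp\delta$. Lemma 1, (4.12) and (4.14) yield
$$\varrho\,\delta\gtrsim\mathbf E\|\tilde x\|^2\gtrsim\sum_{j\le J}j^{2a}\mathbf E\tilde\theta_j^2\gtrsim\delta M^{1-n'}\sum_{j\le J}j^{2a+1-n'} .$$
Hence $(1+\varrho)^{2n'-1}\gtrsim\sum_{j\le J}j^{2a+1-n'}$.

If $M\ge\delta^{-1/2}$, then $1+\varrho\gtrsim\delta^{-1/4}$ and we are done. Otherwise $J\gtrsim\delta^{-1/(4\beta+2p)}$ for small $\delta$. The last sum is of order $J^{2a+2-n'}$ if $n'<2a+2$, and of order $\log J$ if $n'=2a+2$. The three claims follow. $\square$

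### 4.3. Proof of Theorem 2.3

Write $b_*=b(t_*)$, $V_*=V(t_*)$ and $\rho=R_*N^{-1/2}$. Then (2.2) is the statement $\mathbf E\ell(\hat t)\le R_*+C\rho$.

Call $t$ *admissible* for group $g$ if $\hat b^g+\kappa V/2$ is no larger at $t$ than at $t_*$. Let $T\ge t_*\vee N$, so that $b_*\le v(T)$. By (4.7) and Lemma 2, every admissible $t\le T$ satisfies

$$b(t)-b_*+\tfrac\kappa2\big(V(t)-V_*\big)\lesssim W^g(T)\,T^{-1/2}\Big(v(T)+\sqrt{v(T)b(t)}\Big).\tag{4.15}$$

*Step 1: the upper tail of $\tau$.* Let $T$ be at least a sufficiently large constant times $N$. Since $b_*+\kappa V_*/2\le R_*$, the left-hand side of (4.15) is $\gtrsim b(t)+v(T)$ for $t\in(T,2T]$. If this interval contains an admissible point, then (4.15), applied with $2T$, gives $W^g(2T)\gtrsim T^{1/2}$. This event has probability $\lesssim1/T$.

Summing over dyadic intervals, the probability that some admissible point exceeds $T$ is $\lesssim1/T$. Hence $\tilde t_g$ exists almost surely, and $\mathbf P(\tilde t_g>T)\lesssim1/T$.

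The median exceeds $T$ only if $r+1$ of the independent variables $\tilde t_g$ do. Also $\tilde t\le\tau\lesssim\tilde t$. So there is $N_0\asymp N$, with $N_0\ge t_*\vee N$, such that

$$\mathbf P(\tau>T)\lesssim T^{-(r+1)}\qquad\text{for }T\ge N_0.\tag{4.16}$$

*Step 2: a good point below $\tau$.* Let $\Omega_g=\{V(\tilde t_g)<\kappa^2V_*/4\}$ and $\Delta_g=(b(\tilde t_g)-b_*)\mathbf 1_{\Omega_g}$. By (4.3) and the optimality of $t_*$,
$$b(t)+\kappa^{-1}V(t)\ge R_*\ge b_*+\kappa V_*\qquad\text{for every }t .$$
On $\Omega_g$ we therefore have $\Delta_g\ge3\kappa V_*/4$, and the left-hand side of (4.15) at $\tilde t_g$ is at least $\Delta_g/3$. Taking $T=N_0$ and $W=W^g(N_0)$, we get
$$\Delta_g\lesssim WN^{-1/2}\big(R_*+\sqrt{R_*\Delta_g}\big),\qquad\text{whence}\qquad\Delta_g\lesssim\rho\,(W+W^2).$$
It follows that

$$\mathbf E\Delta_g+V_*\mathbf P(\Omega_g)\lesssim\rho.\tag{4.17}$$

Let $\Omega=\{\tau<t_*\}$. Put $t^\circ=\tilde t$ on $\Omega$ and $t^\circ=t_*$ elsewhere, so that $t^\circ\le\tau\wedge t_*$. On $\Omega$, at least $r+1\ge2$ of the events $\Omega_g$ occur, including one for which $\tilde t_g=\tilde t$. Hence
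$$\mathbf Eb(t^\circ)\le b_*+\sum_g\mathbf E\Delta_g\le b_*+C\rho .$$
Lemma 2 and the Cauchy–Schwarz inequality then give $\mathbf E|A_1(t^\circ)|\lesssim\rho$.

By (4.4) and convexity, $\|\nu(t^\circ)\|^2\lesssim\sum_g\|\nu^g(t_*)\|^2$. For each $g$ we have $\mathbf 1_\Omega\le\sum_{g'\ne g}\mathbf 1_{\Omega_{g'}}$, and this sum is independent of group $g$. Thus, by (4.17),
$$\mathbf E[\|\nu(t^\circ)\|^2\mathbf 1_\Omega]\lesssim V_*\sum_{g'}\mathbf P(\Omega_{g'})\lesssim\rho .$$
Outside $\Omega$ we have $\nu(t^\circ)=\nu(t_*)$. The first identity in (4.6) now gives

$$\mathbf E\ell(t^\circ)\le R_*+C\rho.\tag{4.18}$$

*Step 3: conclusion.* By Lemma 3,
$$\mathbf E[(\ell(\hat t)-\ell(t^\circ))_+\mathbf 1\{\hat t\le N_0\}]\lesssim\rho .$$
Put $N_k=2^kN_0$. If $\hat t\in(N_{k-1},N_k]$ with $k\ge1$, then $\tau>N_{k-1}\ge t_*$. In that case $t^\circ=t_*$ and $b(\hat t)\lesssim b_*\le v(N_k)$. By (4.6) and Lemma 2,
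$$\ell(\hat t)-\ell(t^\circ)\lesssim W(N_k)\,\delta N_k^{2a+1/2}.$$
Use the Cauchy–Schwarz inequality, (4.16) and $r>4a$ to obtain
$$\mathbf E[(\ell(\hat t)-\ell(t^\circ))_+\mathbf 1\{\hat t>N_0\}]\lesssim\delta\sum_{k\ge1}N_k^{2a-r/2}\lesssim\delta\lesssim\rho .$$
Together with (4.18), this proves (2.2).

The covariance of $\mu_{\hat\alpha}$ has trace $\delta\sum_jf_j(\hat t)\|e_j\|^2$, which is $\lesssim v(\tau)$ by (4.2). Since $r+1>p$, (4.16) gives $\mathbf Ev(\tau)\lesssim R_*$. This proves (2.3). $\square$

### 4.4. Proofs of Corollaries 1 and 2

Let $x_*\in\mathcal X_\beta(\Gamma)$. By Lemma 1, and because $\beta\le q$,
$$b(t)\lesssim\sup_j\,(1-f_j(t))^2j^{-2\beta}\lesssim t^{-2\beta}.$$
The choice $t=\delta^{-1/(2\beta+p)}$ shows that $R_*\lesssim\delta^{2\beta/(2\beta+p)}$. Corollary 1 follows from (2.1)–(2.3), (4.5) and Markov's inequality.

For Corollary 2, take $n=4\lfloor4a\rfloor+6$. Simulate i.i.d. $U_i'\sim\mathcal N(0,n\delta\Sigma)$, independently of $\hat Y$, and set
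$$Y_i=\hat Y+U_i'-\frac1n\sum_{l=1}^nU_l' .$$
These variables are jointly Gaussian and uncorrelated, each with law $\mathcal N(Kx_*,n\delta\Sigma)$, and their average is $\hat Y$. Theorem 2.3 applies with $\kappa=1$. $\square$

### 4.5. Proofs of the lemmas

**Proof of Lemma 1.** Since $\|Bu\|\asymp\|L^{-(a+s)}u\|$, the operator $B$ is compact and injective. The min–max principle gives $\lambda_j\asymp j^{-(a+s)}$.

Let $c$ be finitely supported and let $0\le\beta\le2s+a$. Apply (4.1) to $u=\sum_jc_j\psi_j/\lambda_j$, with $z=(s-\beta)/(a+s)$. This gives

$$\Big\|L^\beta\sum_jc_je_j\Big\|^2\asymp\sum_j\lambda_j^{2z-2}c_j^2\asymp\sum_jj^{2(a+\beta)}c_j^2.\tag{4.19}$$

The span of the $e_j$ is dense, because the $\psi_j$ are complete and $L^{-s}$ has dense range. By (4.19) with $\beta=0$, the family $(j^{-a}e_j)$ is therefore a Riesz basis. Applying $\tilde B$ identifies the coefficients of $x$.

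Let $d$ also be finitely supported. Then $|d^\top Gc|\lesssim|Dd|\,|Dc|$. Assumption A.2 gives $\|L^{-a}\sum_jd_je_j\|\asymp|d|$, so (4.19) with $\beta=a$ yields
$$|d^\top Gc|\le\Big\|L^{-a}\sum_jd_je_j\Big\|\,\Big\|L^{a}\sum_jc_je_j\Big\|\lesssim|d|\,|D^2c| .$$
Duality and continuity give the two bounds on $G$.

Finally, $\tilde B^*\varphi_j=\lambda_jL^s\psi_j$. By (4.1) with $z=(\beta-s)/(a+s)$,
$$\Big|\sum_jd_j\langle\tilde Bx,\varphi_j\rangle\Big|\le\|L^\beta x\|\,\Big\|L^{s-\beta}\sum_jd_j\lambda_j\psi_j\Big\|\lesssim\|L^\beta x\|\Big(\sum_jj^{-2(a+\beta)}d_j^2\Big)^{1/2}.$$
The last assertion follows by duality. $\square$

**Proof of Lemma 2.** Let $\mathsf M$ be a Hilbert–Schmidt matrix and let $i\ne i'$. Conditioning on $\xi_{i'}$ and using (1.3) twice gives
$$\mathbf E(\xi_i^\top\mathsf M\xi_{i'})^2\le(n\delta/\kappa)^2\|\mathsf M\|_{HS}^2,$$
first for finitely many columns and then by passing to the limit. Terms that correspond to distinct unordered pairs are uncorrelated. Therefore

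$$\mathbf E(\bar\xi^\top c)^2\lesssim\delta|c|^2,\qquad\mathbf E\big(\operatorname{ave}\,\xi_i^\top\mathsf M\xi_{i'}\big)^2\lesssim\delta^2\|\mathsf M\|_{HS}^2.\tag{4.20}$$

Put $\bar b(t)=|DH_t\theta|^2$. This function is nonincreasing, and $\bar b\asymp b$. Also $\bar b(2t)\ge4^{-q}\bar b(t)$, because $1-f_j(2t)\ge2^{-q}(1-f_j(t))$.

Let $\partial=t\,\partial_t$ and omit the subscript $t$. We have
$$\partial(FGH\theta)=q(FHGH\theta-FGFH\theta),\qquad\partial(GF\theta)=qGFH\theta .$$
Lemma 1 and (4.2) give $|FGc|\lesssim t^a|Dc|$ and $|GFc|\lesssim|D^2Fc|\lesssim t^a|Dc|$. Thus
$$|FGH\theta|+|\partial(FGH\theta)|+|\partial(GF\theta)|\lesssim t^a\sqrt{\bar b(t)} .$$
Likewise $\|GF\|_{HS}\lesssim\|D^2F\|_{HS}\lesssim t^{p-1/2}$. Since $F$ and $H$ are commuting contractions, the same bound holds for $FGF$, $\partial(GF)$ and $\partial(FGF)$.

The four processes have continuously differentiable paths, by the convergence argument following (4.2). For a function $\phi$, let $[\phi]_k=\int_{2^k}^{2^{k+1}}|\partial\phi|\,dt/t$ be its variation on the $k$th dyadic interval. For $k\ge0$ define
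$$w_k=\frac{|A_1(2^k)|+[A_1]_k+[A_2]_k}{2^{ka}\sqrt{\delta\,\bar b(2^k)}}+\sum_{l=1}^2\frac{|Q_l(2^k)|+[Q_l]_k}{\delta\,2^{k(p-1/2)}} .$$
If $x_*=0$, then $A_1=A_2=0$ and the first fraction is omitted. By (4.20) and Minkowski's inequality, $\mathbf Ew_k^2\lesssim1$. Set
$$W=C\sum_{k\ge0:\,2^k\le T}(2^k/T)^a\,w_k .$$
Since $a>0$, we have $\mathbf EW^2\lesssim1$.

For $C$ large enough, the bounds on $A_1(t)$ and $Q_l(t)$ follow by considering the dyadic interval that contains $t$. For $A_2$, let $t\le t'$ and add the variations over the dyadic intervals that meet $[t,t']$. Each of them satisfies $\bar b(2^k)\lesssim b(t)$, which gives the remaining bound. $\square$

**Proof of Lemma 3.** Put $w=W(T)\sqrt{v(T)/T}$. On $[1,T]$, (4.6) and Lemma 2 give $b\le\ell+2w\sqrt b$, and hence $\sqrt b\le\sqrt\ell+2w$.

Suppose that $\hat t\le T$. Since $CV(\hat t)\le CV(t^\circ)$, the second identity in (4.6) and Lemma 2 yield
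$$\ell(\hat t)-\ell(t^\circ)\lesssim w\Big(\sqrt{\ell(\hat t)}+\sqrt{\ell(t^\circ)}+w+\sqrt{v(T)}\Big).$$
This quadratic inequality implies $\sqrt{\ell(\hat t)}\lesssim\sqrt{\ell(t^\circ)}+w+\sqrt{v(T)}$. Substituting back,
$$(\ell(\hat t)-\ell(t^\circ))_+\lesssim w\Big(\sqrt{\ell(t^\circ)}+w+\sqrt{v(T)}\Big).$$
The lemma follows from $\mathbf Ew^2\lesssim v(T)/T$ and the Cauchy–Schwarz inequality. $\square$
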